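\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\Cm}{C_{\min}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Mis}{\mathrm{Mis}}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Sharp Bounds on the Worst-Case Writing Capacity of Bidirectional State Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The writing capacity $C(G)$ of a state transition graph $G$ is the largest domatic number of a subgraph of $G$. Wadayama, Izumi and Ono proved $C(G)=\Omega(n/\ln n)$ for dense bidirectional graphs with $n$ nodes. We determine the worst case asymptotically, for dense and sparse graphs alike. If $\alpha n\to\infty$ and $1-\alpha=n^{-o(1)}$, the minimum capacity of a bidirectional graph with at least $\alpha n^2$ directed edges is $(1+o(1))c(\alpha)n/\ln(\alpha n)$, where $c=c(\alpha)$ solves $2\int_0^1x(1-e^{-c/x})\,dx=\alpha$. The main step is to show that, for large $k$, average degree $2k(\ln k+36\ln\ln k)$ forces $C(G)\ge k$, whatever the number of nodes and the maximum degree. This is optimal apart from the coefficient of $\ln\ln k$. We also find the asymptotic minimum when $1-\alpha=n^{-\beta+o(1)}$, for fixed $\beta\in(0,1)$ such that $1/\beta$ is not an integer.
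\end{abstract}

\section{Introduction}

In many memory devices, a single write can move the device only to certain states. Motivated by work on rank modulation for flash memories \cite{EnGad}, Wadayama, Izumi and Ono \cite{WIO} described such a device by a state transition graph $G$. They defined its {\em writing capacity} $C(G)$ as the size of the largest message alphabet that can be rewritten indefinitely with at most one transition per write. They showed that $C(G)$ is the maximum domatic number of a subgraph of $G$. The same quantity governs crosstalk avoidance codes for on-chip buses \cite{WI}.

The domatic number is the largest number of disjoint dominating sets. Feige, Halld\'orsson, Kortsarz and Srinivasan \cite{FHKS} proved that it is at least $(1-o(1))(\delta+1)/\ln\Delta$, where $\delta$ and $\Delta$ are the minimum and maximum degrees; see \cite{Yuster,CKTV} for regular and almost regular graphs. The dependence on $\Delta$ cannot be dropped, since Zelinka \cite{Zelinka} found graphs with arbitrarily large $\delta$ and domatic number two. Chuet et al. \cite{Chuet} recently studied which forbidden induced subgraphs remove this dependence. A related extremal problem, in which each of a sequence of connected sets must dominate only the later ones, is treated in \cite{IW}.

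The main theorem of \cite{WIO} states that $C(G)=\Omega(n/\ln n)$ for bidirectional graphs with $n$ nodes and $\alpha n^2$ directed edges, where $\alpha$ is fixed. Its proof gives the coefficient $\alpha/6$. The best earlier bounds that we know of come from applying \cite{FHKS} to a subgraph of large minimum degree, as is done in \cite{WI}. For average degree $\epsilon$ this gives $(1-o(1))\epsilon/(2\ln\Delta)$, which becomes trivial when $\Delta$ is very large. For dense graphs, the subgraph of largest minimum degree gives the coefficient $1-\sqrt{1-\alpha}$.

The aim of this paper is to find the true worst case. We obtain the optimal coefficient for every fixed $\alpha\in(0,1)$, and it always exceeds $1-\sqrt{1-\alpha}$. We also extend the theorem to sparse graphs of growing average degree, replacing $\ln\Delta$ by $\ln\epsilon$ with no loss in the leading constant.

Our approach is as follows. The upper bounds come from a first moment argument for a random graph with nonuniform edge probabilities. For dense graphs, a pruning rule fitted to this random graph gives a matching lower bound. The sparse case is harder, because deleting a node that misses a color can make its neighbors miss colors, and this failure can spread. We color the nodes of very large degree first, prune the graph, and then apply the Lov\'asz local lemma (LLL) twice. The idea of leaving some nodes blank and using them in a second round to supply missing colors is taken from \cite{FHKS}. The additional ingredients are a pruning that preserves the first coloring, and a concentration argument that works unless a small dense subgraph already has the required capacity.

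\section{Preliminaries}

\subsection{Notation}

A bidirectional graph is identified with a simple undirected graph $G$. We write $|G|$ for its number of nodes, $\|G\|$ for its number of undirected edges, and $\epsilon(G)=2\|G\|/|G|$ for its average degree. Thus an $n$-node graph has at least $\alpha n^2$ directed edges exactly when $\epsilon(G)\ge\alpha n$. The set of neighbors of $v$ is $N_G(v)$, and $N_G[v]=N_G(v)\cup\{v\}$. We use the standard fact that a graph with $\|G\|\ge x|G|>0$ has a subgraph of minimum degree at least $x$ \cite{Diestel}.

Whenever a number of colors $k$ is given, we put
\[
\ell=\ln k,\qquad d_j=k(\ell+j\ln\ell).
\]
Inequalities involving these quantities are asserted for all $k$ larger than an absolute constant.

\subsection{Writing capacity}

A coloring of a nonempty graph $H$ with colors $1,\dots,k$ is {\em valid} if every $N_H[v]$ contains all $k$ colors. The writing capacity $C(G)$ is the largest $k$ such that some nonempty subgraph of $G$ has a valid $k$-coloring \cite{WIO}. Merging colors preserves validity. The capacity is monotone under taking subgraphs, and the capacity of a disjoint union is the maximum over its parts. For $0<\alpha\le1-1/n$, let
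\[
\Cm(n,\alpha)=\min\{C(G):|G|=n,\ \epsilon(G)\ge\alpha n\}.
\]

\subsection{The density function}

For $t\ge0$, define
\begin{equation}
\Phi(t)=2\int_0^1x(1-e^{-t/x})\,dx .
\end{equation}
This is a continuous increasing bijection from $[0,\infty)$ to $[0,1)$. We denote its inverse by $c(\alpha)$. Since $1-\Phi(t)=2\int_0^1xe^{-t/x}dx$, we have
\begin{equation}\label{shift}
1-\Phi(t+u)\le e^{-u}(1-\Phi(t))\qquad(u\ge0).
\end{equation}
In particular $c(\alpha)\le\ln\frac1{1-\alpha}$. The integrand of $\Phi$ is less than $\min(x,t)$ and at least $t-t^2/(2x)$. Using the latter bound on $[t,1]$ gives, for $0<t\le1$,
\begin{equation}\label{smallt}
2t-2t^2-t^2\ln(1/t)\le\Phi(t)<2t-t^2 .
\end{equation}
Hence $c(\alpha)>1-\sqrt{1-\alpha}$ for $0<\alpha<1$, and $c(\alpha)\sim\alpha/2$ as $\alpha\to0$.

\subsection{Probabilistic tools}

We use two standard results \cite{AS}. Chernoff's bound says that a sum of independent indicators with mean at least $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. The LLL says that finitely many events can be avoided simultaneously if each has probability at most $q$, each is mutually independent of all but at most $\Gamma$ others, and $eq(\Gamma+1)\le1$.

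The following lemma is also standard. Case (a) is a form of the read-$r$ bound of \cite{GLSS}.

\begin{lemma}[Tail bound]\label{tail}
Give the elements of a finite set independent random values in $\{0,1,\dots,k\}$. Let $r\ge1$ and $Y=\sum_iY_i$, and suppose that one of the following holds.
\begin{itemize}
\item[(a)] Each $Y_i\in\{0,1\}$ is determined by the values on a set $T_i$, and no element lies in more than $r$ of these sets.
\item[(b)] The index $i$ runs over $1,\dots,k$, and $Y_i\in[0,r]$ is a nonincreasing function of the set of elements with value $i$.
\end{itemize}
Then $\Pr[Y\ge y]\le e^{-y/(2r)}$ for every $y\ge4\Ex Y$.
\end{lemma}
(Proof)
In case (a), Finner's generalized H\"older inequality \cite{Finner} gives $\Ex e^{Y/r}\le\prod_i(\Ex e^{Y_i})^{1/r}$. In case (b), the indicators of the events ``$u$ has value $i$'' are negatively associated \cite{DR}. The $Y_i$ are nonincreasing functions of disjoint sets of these indicators, so $\Ex e^{Y/r}\le\prod_i\Ex e^{Y_i/r}$. As $e^x\le1+2x$ on $[0,1]$, both cases give $\Ex e^{Y/r}\le e^{2\Ex Y/r}$. Apply Markov's inequality. \qed

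\section{Main contributions}

The first theorem is the sharp form of \cite[Theorem 2]{WIO}. It allows the density to depend on $n$.

\begin{theorem}[Worst-case capacity]\label{main}
Let $\alpha=\alpha(n)\in(0,1)$ satisfy $\alpha n\to\infty$ and $\ln\frac1{1-\alpha}=o(\ln n)$. Then
\begin{equation}
\Cm(n,\alpha)=(1+o(1))\frac{c(\alpha)\,n}{\ln(\alpha n)} .
\end{equation}
\end{theorem}

For example, at $\alpha=1/2$ the coefficient of $n/\ln n$ is $c(1/2)\approx0.419$. The argument of \cite{WIO} gives about $0.083$, and the use of \cite{FHKS} described above gives about $0.293$.

The sparse case rests on the next theorem, which places no restriction on the number of nodes or on the maximum degree.

\begin{theorem}[Average degree threshold]\label{sparse}
For all sufficiently large $k$, every bidirectional graph $G$ with
\begin{equation}
\epsilon(G)\ge2k(\ln k+36\ln\ln k)
\end{equation}
has $C(G)\ge k$. On the other hand, there is a bidirectional graph with $\epsilon(G)\ge2k(\ln k-5\ln\ln k)$ and $C(G)<k$.
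\end{theorem}

Some assumption such as bidirectionality is needed. A transitive tournament has large average outbound degree, but each of its subgraphs has a sink, so its capacity is one.

In \cite[Theorem 3]{WIO}, linear capacity is obtained when $1-\alpha=O(1/n)$. The last theorem identifies exactly when linear capacity is forced.

\begin{theorem}[Extremely dense graphs]\label{extreme}
Let $0<\alpha=\alpha(n)\le1-1/n$. Then $\Cm(n,\alpha)=\Omega(n)$ if and only if $1-\alpha\le n^{-\Omega(1)}$. Moreover, if $1-\alpha=n^{-\beta+o(1)}$ for a fixed $\beta\in(0,1)$ such that $1/\beta$ is not an integer, then
\begin{equation}
\Cm(n,\alpha)=(1+o(1))\frac{n}{\lceil1/\beta\rceil}.
\end{equation}
\end{theorem}

\section{Bounds on writing capacity}

\subsection{Upper bound based on a nonuniform random graph}

Random graphs are the usual examples of graphs with small domatic number \cite{FHKS,CKTV}. Here we must control all subgraphs at once, and a nonuniform choice allows more edges.

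\begin{lemma}[Random graph bound]\label{upper}
Let $k$ be large, $\lambda=k(\ell-4\ln\ell)$ and $1\le N\le k^2$. There is an $N$-node graph $G$ with $C(G)<k$ and
\[
\epsilon(G)\ge N\Phi(\lambda/N)-4.
\]
\end{lemma}
(Proof)
On the node set $\{1,\dots,N\}$, join each pair $u,v$ independently with probability $1-e^{-\lambda/\max(u,v)}$.

Fix a set $S$ of $m\ge k$ nodes and a partition of $S$ into $k$ color classes. Let $V_1,\dots,V_q$ be the $q=\lfloor k/(2\ell)\rfloor$ smallest classes. Each has at most $m/(k(1-1/\ell))$ nodes, and together they have at most $m/(2\ell)$ nodes. At least $m/\ell$ nodes $v\in S$ satisfy $v>(1-1/\ell)m$. So at least $m/(2\ell)$ such nodes lie outside $V_1\cup\dots\cup V_q$.

For such a node $v$ and $i\le q$, the probability that $v$ has no neighbor in $V_i$ is at least
\[
e^{-\lambda|V_i|/v}\ge\exp\left(-\frac{\ell-4\ln\ell}{(1-1/\ell)^2}\right)\ge\frac{\ell^4}{e^3k}.
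\]
These events involve disjoint sets of node pairs, so they are independent. A valid coloring must avoid all of them, which has probability at most
\[
\exp\left(-\frac{\ell^4}{e^3k}\cdot q\cdot\frac m{2\ell}\right)\le e^{-m\ell^2/100}.
\]
There are at most $(Nk)^m\le e^{3\ell m}$ choices of $S$ and the partition. Summing over $m\ge k$ gives $\Pr[C(G)\ge k]\le e^{-k}$.

Since $x(1-e^{-\lambda/x})$ increases with $x$,
\[
\Ex\|G\|=\sum_{v=1}^N(v-1)(1-e^{-\lambda/v})\ge\frac{N^2}2\Phi(\lambda/N)-N .
\]
Outcomes with $C(G)\ge k$ contribute at most $N^2e^{-k}\le1$ to this expectation. Hence some outcome has $C(G)<k$ and $\|G\|\ge N^2\Phi(\lambda/N)/2-N-1$. \qed

\subsection{Lower bound based on random partition}

The next lemma is the random partition argument of \cite{FHKS}, with classes of a fixed size.

\begin{lemma}[Partition bound]\label{partition}
If $H$ has $m$ nodes and minimum degree at least $\delta$, then for every integer $s\ge1$,
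\[
C(H)\ge\lfloor m/s\rfloor\left(1-m(1-\delta/m)^s\right).
\]
\end{lemma}
(Proof)
Choose $\lfloor m/s\rfloor$ disjoint $s$-sets uniformly at random. Each misses a given $N_H(v)$ with probability at most $(1-\delta/m)^s$. So the expected number of dominating sets among them is at least the stated bound. Add all other nodes to one of these dominating sets. \qed

It follows that a graph of small capacity has no small dense part.

\begin{lemma}[Local sparsity]\label{local}
Let $k$ be large and $C(G)<k$. If $U$ is a set of at most $k\ell^{13}$ nodes, then fewer than $k\ell^{15}$ nodes outside $U$ have at least $d_{19}$ neighbors in $U$.
\end{lemma}
(Proof)
Otherwise let $W$ consist of $\lceil k\ell^{15}\rceil$ such nodes. As $d_{19}\ge(1+\ell^{-2})d_{18}$, the set $U\cup W$ spans at least $d_{18}|U\cup W|$ edges. It therefore contains a subgraph $H$ of minimum degree at least $d_{18}$, whose order $m$ satisfies $k\ell\le m\le k\ell^{16}$.

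Put $s=\lfloor(1-1/\ell)m/k\rfloor\ge(1-2/\ell)m/k$. Then $sd_{18}/m\ge\ell+18\ln\ell-3$, so $m(1-d_{18}/m)^s\le e^3\ell^{-2}$. Lemma \ref{partition} gives
\[
C(H)\ge(k+k/\ell-1)(1-e^3\ell^{-2})\ge k,
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{sparse}}

For the second assertion, take $N=k^2$ in Lemma \ref{upper}. By (\ref{smallt}), the average degree is at least $2\lambda-O(\ell^3)\ge2k(\ell-5\ln\ell)$.

For the first assertion, suppose that $\|G\|\ge d|G|$ with $d=\lfloor d_{36}\rfloor$, and that $C(G)<k$. We will construct a valid $k$-coloring of a nonempty subgraph, which is a contradiction.

Replace $G$ by a minimal nonempty subgraph satisfying $\|G\|\ge d|G|$, and put $n=|G|$. Then $\|G\|=dn$, and every nonempty subgraph has a node of degree at most $2d$. By removing such nodes one at a time, we can orient the edges so that at most $2d$ edges leave each node. Let $M_v$ be the degree of $v$ in $G$, so that $\sum_vM_v=2dn\le3k\ell n$. Put
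\[
\Lambda=k\ell^{20},\qquad p=(1-1/\ell)/k .
\]
A {\em random value} is {\em blank} with probability $1/\ell$ and equals each of the $k$ colors with probability $p$. Values of different nodes are always independent.

\medskip\noindent{\em Step 1: Separating the degrees.}
Consider the intervals $(\Lambda k^{6j},\Lambda k^{6j+6}]$ for integers $0\le j<\ell$. For one of them, say $(D,Dk^6]$, the nodes with $M_v$ in the interval have total degree at most $3kn$. Delete these nodes, and note that $\Lambda\le D\le e^{7\ell^2}$. The remaining nodes form three sets:
\begin{gather*}
A=\{v:M_v\le\Lambda\},\qquad B=\{v:\Lambda<M_v\le D\},\\
Z=\{v:M_v>Dk^6\}.
\end{gather*}
Delete also every edge oriented away from a node of $B\cup Z$. There are at most $2d\cdot2dn/\Lambda\le kn$ of these. Call the resulting graph $G_1$, and write $N_1=N_{G_1}$. In $G_1$ the set $B\cup Z$ is independent, and each node of $A$ has at most $2d$ neighbors in $B\cup Z$.

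For $b\in B$, let $U_b$ be the set of nodes of $B\cup Z$ that have more than $M_b\ell^{-11}$ $G_1$-neighbors in $N_1(b)$. At most $2dM_b$ edges of $G_1$ join $N_1(b)$ to $B\cup Z$, so
\begin{equation}\label{Ub}
|U_b|\le2d\ell^{11}\le k\ell^{13}.
\end{equation}
We will use the following observation twice.

\smallskip
$(*)$ {\em For each $a$ in some subset of $N_1(b)$, let $T_a$ be a subset of $(N_1(a)\cap(B\cup Z))\setminus U_b$ of size at least $8k\ln\ell$. Give the nodes of these sets random values. With probability at least $1-ke^{-\ell^4/2}$, each color is absent from fewer than $M_b\ell^{-7}$ of the sets $T_a$.}

\smallskip
Indeed, a fixed color is absent from an expected number of at most $M_be^{-8pk\ln\ell}\le2M_b\ell^{-8}$ sets. No node lies in more than $M_b\ell^{-11}$ sets, by the definition of $U_b$. Apply Lemma \ref{tail}(a) with $r=M_b\ell^{-11}$ and $y=M_b\ell^{-7}$, and sum over the colors.

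\medskip\noindent{\em Step 2: Coloring $Z$.}
Give the nodes of $Z$ random values. For $a\in A$, let $z_a=|N_1(a)\cap Z|$, and let $L(a)$ be the set of colors absent from $N_1(a)\cap Z$. Call $a$ {\em spoiled} if
\[
|L(a)|>\ell^2k(1-p)^{z_a}.
\]
By Markov's inequality, this has probability at most $\ell^{-2}$.

For $b\in B$, let $P_b$ be the set of $a\in N_1(b)$ for which $(N_1(a)\cap Z)\setminus U_b$ has at least $8k\ln\ell$ nodes. Call $b$ {\em spoiled} if some color is absent from this set for at least $M_b\ell^{-7}$ nodes $a\in P_b$. By $(*)$, this also has probability at most $\ell^{-2}$.

We can therefore fix the values on $Z$ so that the spoiled nodes have total degree at most $2dn\ell^{-2}\le kn$. Delete the spoiled nodes.

\medskip\noindent{\em Step 3: Pruning.}
Apply the following rules as long as possible. Degrees and neighbors refer to the current graph.
\begin{enumerate}
\item Delete $a\in A$ if its degree is less than $d_{35}$.
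\item If $a\in A$ has at least one but fewer than $k$ neighbors in $A$, delete the edges joining it to them.
\item Delete $b\in B$ if its degree is less than $M_b/\ell$.
\item If $z\in Z$ has degree less than $Dk^3$, delete $z$ {\em together with all its neighbors}.
\end{enumerate}
Each rule is applied at most once to each node. The first three rules remove at most $d_{35}n$, $kn$ and $3kn$ edges, respectively. Since $|Z|\le2dn/(Dk^6)$, the fourth removes at most $|Z|Dk^3\Lambda\le kn$ edges. In total, Steps 1--3 remove at most $d_{35}n+10kn<dn$ edges. So a nonempty graph $H$ remains, to which no rule applies.

From now on we consider only nodes of $H$, and write $N=N_H$. By the form of rule 4, every surviving $a\in A$ has kept all its $G_1$-neighbors in $Z$. Let $A_1$ be the set of nodes of $A$ that have a neighbor in $A$, and let $A_0=A\setminus A_1$. Each node of $A_1$ has at least $k$ neighbors in $A_1$.

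\medskip\noindent{\em Step 4: Coloring most of $A\cup B$.}
Give the nodes of $A\cup B$ random values. For $a\in A$, let $\Mis(a)$ be the set of colors absent from $N(a)$. Since $a$ is not spoiled and $pd_{35}\ge\ell+35\ln\ell-2$,
\begin{align}
\Ex|\Mis(a)|&=|L(a)|(1-p)^{|N(a)|-z_a}\nonumber\\
&\le\ell^2ke^{-pd_{35}}\le\ell^{-32}.\label{mis}
\end{align}
Call $a\in A$ {\em free} if it is blank and either $a\in A_1$ or $\Mis(a)=\emptyset$.

For each $v\in A_1\cup B\cup Z$ we now define a set $S_v\subseteq N(v)\cap A$ and a bad event $F_v$, and show that
\begin{equation}\label{bad}
\Pr[F_v]\le e^{-\ell^3}.
\end{equation}

{\em Nodes $a\in A_1$.} Put $S_a=N(a)\cap A$ and
\[
Q(a)=\bigcup_{a'\in S_a}\Mis(a').
\]
Let $F_a$ be the event that $S_a$ has fewer than $k/(2\ell)$ blank nodes or $|Q(a)|\ge k\ell^{-4}$. The first alternative has probability at most $e^{-k/(8\ell)}$ by Chernoff's bound. By (\ref{mis}), $\Ex|Q(a)|\le\Lambda\ell^{-32}=k\ell^{-12}$. The indicator of $i\in Q(a)$ is a nonincreasing function of the set of nodes colored $i$. So Lemma \ref{tail}(b) with $r=1$ bounds the probability of the second alternative by $e^{-k/(2\ell^4)}$. This proves (\ref{bad}).

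{\em Nodes $z\in Z$.} Each set $N[a]\setminus Z$ with $a\in N(z)$ has at most $\Lambda+1$ nodes, and each node lies in at most $D+1$ such sets. As $|N(z)|\ge Dk^3$, we can greedily choose $S_z\subseteq N(z)$ of size $\lceil k\ell^4\rceil$ for which these sets are pairwise disjoint. Let $F_z$ be the event that $S_z$ has fewer than $k\ell^2$ free nodes. The nodes of $S_z$ are free independently, each with probability at least $1/\ell-\ell^{-32}\ge1/(2\ell)$. Chernoff's bound gives (\ref{bad}).

{\em Nodes $b\in B$.} Put $S_b=N(b)$, and let $F_b$ be the event that $S_b$ has fewer than $k\ell^2$ free nodes. Write $M=M_b$. Let $X$ be the set of $a\in N(b)\cap A_0$ with $|N(a)\cap U_b|<d_{19}$. By (\ref{Ub}) and Lemma \ref{local},
\begin{equation}\label{exc}
|(N(b)\cap A_0)\setminus X|<k\ell^{15}\le M\ell^{-3}.
\end{equation}

Let $Y_i$ be the number of $a\in X$ with $i\in\Mis(a)$. Since $b$ is not spoiled, the nodes of $X\cap P_b$ contribute less than $M\ell^{-7}$ to each $Y_i$. A node $a\in X\setminus P_b$ has at least $d_{35}$ neighbors, all in $B\cup Z$. Fewer than $d_{19}$ of them lie in $U_b$, and fewer than $8k\ln\ell$ lie in $Z\setminus U_b$. Hence at least $8k\ln\ell$ lie in $B\setminus U_b$. Applying $(*)$ to these sets of neighbors shows that, with probability at least $1-ke^{-\ell^4/2}$,
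\[
Y_i\le r:=2M\ell^{-7}\quad\text{for all }i.
\]
The sum $Y'=\sum_i\min(Y_i,r)$ has mean at most $M\ell^{-32}$ by (\ref{mis}). By Lemma \ref{tail}(b),
\[
\Pr[Y'\ge M\ell^{-3}]\le e^{-\ell^4/4}.
\]
Outside these two exceptional events, $\sum_iY_i=Y'<M\ell^{-3}$. Together with (\ref{exc}), this shows that at most $2M\ell^{-3}$ nodes $a\in N(b)\cap A_0$ have $\Mis(a)\ne\emptyset$.

Finally, $|N(b)|\ge M/\ell$. So $b$ has at least $M\ell^{-2}/2$ blank neighbors, except with probability $e^{-M/(8\ell^2)}$. If none of the three exceptional events occurs, then $b$ has at least $M\ell^{-2}/2-2M\ell^{-3}\ge k\ell^2$ free neighbors. This proves (\ref{bad}).

In every case $|S_v|\le D$, and $F_v$ is determined by the values on $\bigcup_{a\in S_v}(N[a]\setminus Z)$. Thus each event involves at most $D(\Lambda+1)\le2D^2$ random values. Each random value is involved in at most $(D+1)\Lambda\le2D^2$ events. Since $4D^4\le e^{29\ell^2}$, the LLL and (\ref{bad}) give values for which no $F_v$ occurs. Fix such values.

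\medskip\noindent{\em Step 5: Supplying the missing colors.}
Delete the nodes $a\in A_0$ with $\Mis(a)\ne\emptyset$, and call the result $H'$. This deletes no free node and no neighbor of a node of $A$. The graph $H'$ is nonempty, because $A_0$ is independent and $H$ has an edge. Every remaining node of $A_0$ already sees all colors.

Give color $1$ to the blank nodes of $B\cup Z$. The other blank nodes of $H'$ are the free nodes, and we color them independently as follows. With probability $1/2$, a free node $u$ takes a uniformly random color. Otherwise it takes a uniformly random color from $Q(u)$, or color $1$ if $u\in A_0$ or $Q(u)=\emptyset$.

For $v\in B\cup Z$, fix $\lceil k\ell^2\rceil$ free neighbors. The probability that some color is absent from them is at most
\[
k\left(1-\frac1{2k}\right)^{k\ell^2}\le ke^{-\ell^2/2}.
\]
A node $a\in A_1$ has at least $k/(2\ell)$ free neighbors $u\in A_1$. Each of them satisfies $\Mis(a)\subseteq Q(u)$ and $|Q(u)|<k\ell^{-4}$. So the probability that some color of $\Mis(a)$ is taken by none of them is at most
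\[
k\left(1-\frac{\ell^4}{2k}\right)^{k/(2\ell)}\le ke^{-\ell^3/4}.
\]
Each of these bad events involves at most $\Lambda$ free nodes, and each free node is involved in at most $\Lambda$ of them. Since $e\cdot ke^{-\ell^2/2}(\Lambda^2+1)<1$, the LLL lets us avoid them all. The resulting $k$-coloring of $H'$ is valid. This completes the proof of Theorem \ref{sparse}. \qed

\subsection{Proof of Theorem \ref{main}}

Write $c=c(\alpha)$ and fix $\xi\in(0,1)$. By passing to subsequences, we may assume that either $\alpha\to0$ or $\alpha$ is bounded away from zero. In the second case $c\ge c_0$ for a constant $c_0>0$. The hypotheses also give $c=o(\ln n)$ and $(1-\alpha)n\to\infty$.

\medskip\noindent{\em Lower bound.}
Let $|G|=n$ and $\epsilon(G)\ge\alpha n$. If $\alpha\to0$, Theorem \ref{sparse} gives $C(G)\ge(1-o(1))\alpha n/(2\ln(\alpha n))$. This is the required bound, since $c\sim\alpha/2$.

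Suppose that $c\ge c_0$. Put $t=(1-\xi)c$, and fix $\theta\in(0,1)$ with $(1-\theta)e^{\xi c_0}>1$. As long as the current graph, of order $m$, has a node of degree less than $m(1-e^{-tn/m})$, delete that node. It is nonadjacent to more than $me^{-tn/m}-1$ other current nodes.

Suppose that the order drops to $\theta n$ or below. Since $xe^{-t/x}$ is increasing, the number of nonadjacent pairs in $G$ is then at least
\begin{align*}
\sum_{\theta n<m\le n}me^{-tn/m}-n&\ge n^2\int_\theta^1xe^{-t/x}dx-n\\
&\ge(1-\theta)(1-\Phi(t))\frac{n^2}2-n\\
&\ge(1-\theta)e^{\xi c_0}(1-\alpha)\frac{n^2}2-n,
\end{align*}
where the last step uses (\ref{shift}). For large $n$ this exceeds $(1-\alpha)n^2/2$, contrary to $\epsilon(G)\ge\alpha n$.

So the process stops at a graph with $m>\theta n$ nodes and minimum degree $\delta\ge m(1-e^{-tn/m})$. Take
\[
s=\left\lceil\frac{(1+\xi)m\ln n}{tn}\right\rceil .
\]
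Then $m(1-\delta/m)^s\le n^{-\xi}$. Both $s$ and $m/s$ tend to infinity, since $(1-\xi)c_0\le t=o(\ln n)$. Lemma \ref{partition} gives
\[
C(G)\ge(1-o(1))\frac{1-\xi}{1+\xi}\cdot\frac{cn}{\ln n}.
\]
Here $\ln n\sim\ln(\alpha n)$ and $\xi$ is arbitrary, so the lower bound follows.

\medskip\noindent{\em Upper bound.}
Put $k=\lceil(1+2\xi)cn/\ln(\alpha n)\rceil$. In both cases $\ell\sim\ln(\alpha n)$. Hence $\lambda=k(\ell-4\ln\ell)$ satisfies $(1+\xi)cn\le\lambda\le4cn$ for large $n$. It suffices to find an $n$-node graph with $C(G)<k$ and $\epsilon(G)\ge\alpha n$.

If $c\ge c_0$, then $n\le k^2$. Lemma \ref{upper} with $N=n$, together with (\ref{shift}), gives a graph with $C(G)<k$ and
\[
\epsilon(G)\ge n-e^{-\xi c_0}(1-\alpha)n-4\ge\alpha n .
\]

If $\alpha\to0$, split the $n$ nodes into $\lceil n/k^2\rceil$ parts whose sizes differ by at most one. Each size $N$ lies between $\min(n,\lfloor k^2/2\rfloor)$ and $k^2$, so $\lambda/N\to0$. Place a graph from Lemma \ref{upper} on each part. The union has capacity less than $k$. By (\ref{smallt}), its average degree is at least
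\[
(2-o(1))\lambda\ge(1+\xi-o(1))\alpha n\ge\alpha n .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{extreme}}

Write $\mu=1-\alpha$. Suppose first that $\mu\le n^{-\beta+o(1)}$ for a fixed $\beta>0$, and put $s=\lfloor1/\beta\rfloor+1$. If $|G|=n$ and $\epsilon(G)\ge\alpha n$, then $\sum_v(n-|N_G(v)|)\le\mu n^2$. Delete the at most $n/\ln n$ nodes with $n-|N_G(v)|>\mu n\ln n$. The remaining graph has order $m\sim n$ and minimum degree $\delta\ge m-\mu n\ln n$. Thus
\[
m(1-\delta/m)^s\le n^{1-\beta s+o(1)}\to0,
\]
and Lemma \ref{partition} gives $C(G)\ge(1-o(1))n/s$. This proves the ``if'' assertion and the lower bound in the formula.

If $\mu\le n^{-\Omega(1)}$ fails, then $\ln(1/\mu)=o(\ln n)$ along a subsequence. Apply Theorem \ref{main} to $\max(\alpha,1/2)$. As $\Cm$ is nondecreasing in $\alpha$ and $c(\alpha)\le\ln(1/\mu)$, we get $\Cm(n,\alpha)=o(n)$ along that subsequence. This proves the ``only if'' assertion.

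Finally, let $\mu=n^{-\beta+o(1)}$, where $0<\beta<1$ and $1/\beta$ is not an integer. Then $s=\lceil1/\beta\rceil$ and $\beta(s-1)<1$. Join each pair of $n$ nodes independently with probability $1-\mu/2$. By Markov's inequality, with probability at least $1/3$ there are at most $3\mu n^2/8$ nonadjacent pairs. In that event $\epsilon(G)\ge\alpha n$, because $\mu n\to\infty$.

Fix $\xi\in(0,1)$, and consider a partition of a set of nodes into $k=\lceil(1+\xi)n/s\rceil$ nonempty classes. At most $n/s$ classes have $s$ or more nodes. So we can choose $q=\lfloor\xi n/s\rfloor$ classes of size at most $s-1$, and the other classes contain at least $n/s$ nodes. As in Lemma \ref{upper}, the coloring is valid with probability at most
\[
\exp\left(-\frac{qn}s(\mu/2)^{s-1}\right)=\exp\left(-n^{2-\beta(s-1)+o(1)}\right).
\]
There are only $e^{O(n\ln n)}$ such partitions, so $C(G)<k$ with probability $1-o(1)$. As $\xi$ is arbitrary, the upper bound follows. \qed

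\section{Approximating the writing capacity}

Let $\eta(G)$ be the largest minimum degree of a subgraph of $G$. It can be computed in linear time by repeatedly deleting a node of minimum degree. In \cite{WIO}, it is used to approximate $C(G)$ within a factor $O(\ln\Delta)$. Theorem \ref{sparse} gives a guarantee that does not involve $\Delta$.

\begin{corollary}
For bidirectional graphs $G$, as $\eta=\eta(G)\to\infty$,
\[
\left(\frac12-o(1)\right)\frac\eta{\ln\eta}\le C(G)\le\eta+1 .
\]
Hence the value of $C(G)$ can be estimated in linear time within a factor $(2+o(1))\ln\eta$.
\end{corollary}
(Proof)
The upper bound is the $k$-core bound of \cite{WIO}: a graph with a valid $k$-coloring has minimum degree at least $k-1$. For the lower bound, apply Theorem \ref{sparse} to a subgraph of minimum degree $\eta$. \qed

The corollary concerns the value of the capacity; we have not analyzed the cost of finding the coloring. The factor $1/2$ is optimal in terms of average degree by Theorem \ref{sparse}. We do not know whether it can be replaced by $1$ in terms of $\eta$.

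\end{document}
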